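\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{{}\mathbb{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\negl}{\mathsf{negl}(\lambda)}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\heading}[1]{\vspace{5pt}\noindent\textbf{#1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Removing an Open-Source Watermark\\ Is as Hard as Denoising the Model}
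\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark for an open-source language model has to survive an attacker who holds the weights. Christ, Gunn, Malkin, and Raykova add Gaussian noise of variance $\eps^2$ to the output biases. Their analysis assumes that the attacker has a Gaussian posterior over the original model, edits only the biases, and obeys three further conditions on normalization and independence. We prove unremovability from text without these hypotheses. For the same embedding and a new detector, we need one falsifiable computational assumption: no efficient algorithm can cancel a $\gamma$ fraction of Gaussian noise added to the biases. The original model and the attacker's side information may have any distribution that satisfies it, and the attacker may output any efficient text generator. For small $\eps$ and $\gamma$, on responses with enough entropy and a well-spread vocabulary, evading detection costs $\widetilde\Omega(\min\{\eps^2/\gamma,\eps\})$ nats per token, while embedding costs $O(\eps^2)$. The first term has the best leading constant that any watermark can achieve under this assumption, and the second is necessary for this embedding on short responses.
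\end{abstract}

\section{Introduction}\label{sec:intro}

Language models are now routinely released with their weights, and their output is as hard to recognize as that of closed models. Watermarks placed in the sampling algorithm \cite{kgw,cgz} give no protection here, because users can run the network with a sampler of their choice. Christ, Gunn, Malkin, and Raykova \cite{cgmr} therefore place the watermark in the weights. If $w^*\in\R^n$ is the vector of output biases, they release $w=w^*+\Delta$ for a secret key $\Delta\sim\calN(0,\eps^2I)$. Their main theorem \cite[Theorem 3]{cgmr} says that high-quality, high-entropy text from a tampered copy of the model still carries the watermark.

That theorem has three kinds of hypotheses. First, the attacker's posterior over $w^*$ is an isotropic Gaussian centered at $w$. Second, the attacker changes only the biases; more general attacks are left open. Third, the attack nearly preserves the softmax normalization, its effect is nearly linear, and the key values of distinct tokens are independent \cite[Assumptions 1--3]{cgmr}.

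Some assumption is unavoidable, since an attacker who knows $w^*$ can simply use it. But the shape of a posterior is hard to test and changes with each piece of side information. It also ignores computation: weights derived from a short secret seed may be statistically determined by a noisy copy and still be infeasible to recover.

\heading{Our contributions}
We replace these hypotheses by a reduction. Call a model \emph{$\gamma$-hard to denoise} if no efficient algorithm, given a noisy copy and the attacker's side information, can reduce its squared distance to $w^*$ by a $\gamma$ fraction. We give a detector with the following guarantee (Theorem~\ref{thm:main}). Let an efficient attacker output any text generator, for instance one obtained by fine-tuning, distillation, rejection sampling, or paraphrasing. With overwhelming probability, a non-repetitive response of that generator is detected or has quality loss at least
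\[
\Bigl(\frac{1-o(1)}{2}\,\Gamma-1\Bigr)h\eps^2
\quad\text{nats per token, where}\quad
\Gamma=\min\Bigl\{\frac{h}{K\gamma},\ \frac{1}{\eps\sqrt b\,\ln^2\lambda}\Bigr\}.
\]
Here $\lambda$ is the security parameter, $h$ measures the entropy of the response, and $K,b$ measure how well it is spread over the vocabulary. Embedding costs $O(\eps^2)$ per token, so $\Gamma$ is roughly the factor by which removal is more expensive than embedding. For constant $h$ the theorem applies to responses of $\widetilde O(\eps^{-2})$ tokens, compared with order $\eps^{-4}$ in the analysis of \cite{cgmr}.

The Gaussian posterior of \cite{cgmr} corresponds to the extreme case $\gamma=O(\ln^2\lambda)/n$. In that case we need no condition on quality or spread. Our assumption also holds for attackers with arbitrary partial knowledge of Gaussian weights, and even for some attackers whose information determines the weights (Section~\ref{sec:instances}). Finally, we show that both terms in $\Gamma$ are needed (Theorem~\ref{thm:optimal}). In particular, when $h$ and $K$ tend to $1$, no watermark can guarantee a loss larger than $(1+o(1))\eps^2/2\gamma$ under the same assumption.

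Unlike the detector of \cite{cgmr}, ours runs the released model on the text. Our conditions on the response are analogous to theirs but are not implied by them. Section~\ref{sec:optimal} discusses both differences.

\section{Technical Overview}\label{sec:overview}

\heading{Formalizing unremovability (Section~\ref{sec:defs})}
The link with denoising is easiest to see when the attacker outputs biases $z$. Suppose that $z$ defeats the correlation test, so $\ip{z-w^*}{\Delta}\le0$, and that $\norm{z-w}^2=\Gamma\norm\Delta^2$. Then $\ip{z-w}{\Delta}\le-\norm\Delta^2$, and expanding the square gives
\[
\norm{w+(z-w)/\Gamma-w^*}^2\le(1-1/\Gamma)\norm\Delta^2 .
\]
Even if $z$ is much worse than $w$, a small step toward $z$ improves $w$. We want a similar conclusion when the attacker outputs only a program that samples text. Such a program has no weights to step toward. It may also evade detection on just an inverse polynomial fraction of its outputs, which the reduction must identify without the key.

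\heading{Our scheme (Section~\ref{sec:scheme})}
Let $g(x)$ be the gradient of the log-likelihood of a text $x$ with respect to the biases, evaluated at the \emph{released} model. Anyone can compute it, including the reduction. If $x$ comes from the released model, $\ip\Delta{g(x)}$ is centered at zero. If $x$ is independent of the key, Stein's identity \cite{stein} shows that $\ip\Delta{g(x)}+\eps^2H(x)$ is centered at zero, where $H(x)$ measures the entropy along $x$. Our detector thresholds this last quantity. To evade it, a text must have $\ip\Delta{g(x)}\lesssim-\eps^2H(x)$. Every undetected text therefore has a gradient that points toward $w^*$.

\heading{Proving unremovability (Theorem~\ref{thm:main})}
The proof has two steps. The first is a \emph{key compression} lemma (Lemma~\ref{lem:compress}): on the outputs of any efficient attacker, $\Delta$ acts like a vector $v$ whose length is only about $\sqrt\gamma$ times that of $\Delta$. Given $y=w^*+\xi$, the reduction adds a small decoy key of its own and runs the attacker. The attacker sees only the sum of the two noises, so the correlation of $g(x)$ with the decoy approximately reveals its correlation with $\xi$. Each sampled text thus confines $\xi$ to a slab. The reduction subtracts from $y$ the shortest vector in all these slabs. This lowers the squared error by at least the squared length of that vector, which must therefore be short. By Helly's theorem, the same vector also lies in the slab of a fresh text, except with small probability.

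The second step is a large deviation bound (Lemma~\ref{lem:mgf}). Undetected texts have a very negative value of $\ip v{g(x)}$ for one fixed short vector $v$. The set of well-spread texts with this property has exponentially small probability under the original model. A generator that often lands in this set has high loss.

\heading{Optimality (Section~\ref{sec:optimal})}
Two attacks match the two terms of $\Gamma$. One ignores the released model. The other mixes in a few tokens whose true probabilities it knows, and uses them to cancel the watermark in a short response.

\section{Related work}\label{sec:related}

The closest work is \cite{cgmr}, whose embedding we keep. GaussMark \cite{gaussmark} adds Gaussian noise to other weights and correlates the key with the likelihood gradient at the \emph{original} model. Our statistic is a variant of theirs. GaussMark and its extension MarkTune \cite{marktune} have exact false positive control and power bounds in linear softmax models. OpenStamp \cite{openstamp} modifies the unembedding matrix and uses a likelihood ratio. These three works evaluate resistance to attacks experimentally, and Gloaguen et al.\ \cite{gloaguen} found that the schemes available in early 2025 did not survive common model modifications.

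Abdalla and Vershynin \cite{av} also use a computational assumption. They perturb the logits by a fresh sample from a Gaussian mixture at each step, and argue from the hardness of sparse mean estimation that an attacker cannot learn this mixture. Their detection theorem concerns text from the unmodified watermarked model. We know of no earlier reduction that guarantees detection for the output of an arbitrary efficient generator built from the released weights.

Denoising is a familiar way to remove watermarks \cite{regen}; our result goes in the converse direction. Zhang et al.\ \cite{sand} give a generic removal attack from a quality oracle and a mixing perturbation oracle. Efficient oracles of this kind count as side information in our setting, so they can beat our bound only if they also allow denoising.

Several of our tools come from elsewhere. Adding known noise to learn about unknown noise is the idea behind Noisier2Noise \cite{n2n}, recorrupted-to-recorrupted denoising \cite{r2r}, and data fission \cite{fission}. The bound for sampled convex programs is due to Calafiore and Campi \cite{cc}. Our soundness proof uses the finite-dimensional case of Ramer's change of variables \cite{ramer}. The principle that accurate outputs must correlate with the randomness in their inputs underlies fingerprinting lower bounds in differential privacy \cite{buv}.

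\section{Preliminaries and definitions}\label{sec:prelim}

The vocabulary is $[n]=\{1,\dots,n\}$ and responses have $T$ tokens. All parameters are public functions of $\lambda$, and our statements are for sufficiently large $\lambda$. An event has \emph{overwhelming} probability if it fails with probability $\negl=\lambda^{-\omega(1)}$. We fix
\[
\kappa=\ln\lambda,\qquad \rho=\kappa^{-2},\qquad \eps^2=(1+\rho)\eps_0^2\le1,
\]
and assume that $n$, $T$, and $1/\eps$ are polynomially bounded. The watermark uses noise level $\eps$, and the hardness assumption is made at the slightly smaller level $\eps_0$. Note that $e^{-\Omega(\kappa^2)}$ is negligible.

We write $\norm\cdot$ for the Euclidean norm. Inequalities between vectors are coordinatewise. We fix a public probability vector $\mu$ with positive entries, such as the uniform vector or a table of token frequencies, and put $\norm u_\mu^2=\sum_t\mu_tu_t^2$. As in \cite{cgmr}, we suppress numerical precision. The only optimization problem we solve is a convex quadratic program, which takes polynomial time once its data are rounded to rationals \cite{ktk}.

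Let $P_z$ be the distribution of responses when the output biases are $z$ (see Appendix~\ref{app:lm}). We write $Q=P_{w^*}$ for the original model and $P=P_w$ for the released model. For $x\in[n]^T$, let $p_i$ be the next-token distribution of $P$ after $x_1,\dots,x_{i-1}$, and let $e_t$ be the $t$-th basis vector. Define
\[
N(x)=\sum_{i=1}^Te_{x_i},\qquad m(x)=\sum_{i=1}^Tp_i,\qquad g(x)=N(x)-m(x),\qquad H(x)=\sum_{i=1}^T\bigl(1-\norm{p_i}^2\bigr).
\]
Thus $N$ and $m$ are the observed and predicted token counts. We omit $x$ when it is clear.

\subsection{Watermarks}\label{sec:defs}

A \emph{content distribution} $\calC$ is any distribution over pairs $(w^*,\aux)$. The string $\aux$ contains the rest of the network, the prompt, and whatever else the attacker knows.

\begin{definition}[Removal experiment]
The experiment for an adversary $\calA$ runs as follows.
\begin{enumerate}
\item Draw $(w^*,\aux)\gets\calC$ and, independently, $\Delta\gets\calN(0,\eps^2I)$. Set $w=w^*+\Delta$.
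\item $\calA(w,\aux)$ outputs a randomized circuit $R$ that samples from $[n]^T$.
\item Draw a response $x\gets R$.
\end{enumerate}
\end{definition}

\begin{definition}[Quality loss]
The \emph{loss} of the response is $L(x)=\frac1T\ln\frac{R(x)}{Q(x)}$, where $R(x)$ is the probability that $R$ outputs $x$.
\end{definition}

The expected loss is the KL divergence per token. If $R$ is $c_2$-high quality at every step in the sense of \cite[Definition 8]{cgmr}, then $L(x)\le\ln(1/c_2)$. The loss also penalizes a generator that always prints one stored human text, as any useful definition must. No algorithm below needs to compute $R(x)$.

\begin{definition}[Soundness]
A detector is \emph{sound} if, for every original model and every text fixed before the key is drawn, it accepts with probability at most $\negl$, uniformly in the model and the text.
\end{definition}

\begin{definition}[Hardness of denoising]\label{def:hard}
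$\calC$ is \emph{$(\eps_0,\gamma)$-hard to denoise}, for $\gamma>0$, if every probabilistic polynomial-time (p.p.t.) algorithm $\calD$ satisfies
\[
\Pr\Bigl[\norm{\calD(w^*+\xi,\aux)-w^*}_\mu^2\le\norm\xi_\mu^2-\gamma\eps_0^2\Bigr]\le\negl,
\]
where $(w^*,\aux)\gets\calC$ and $\xi\gets\calN(0,\eps_0^2I)$ are independent.
\end{definition}

Since $\E\norm\xi_\mu^2=\eps_0^2$, this says that a $\gamma$ fraction of the noise cannot be cancelled. The definition mentions no text and no detector, and the owner of $w^*$ can test any claimed violation.

\section{Watermarking scheme}\label{sec:scheme}

The key is $\Delta\gets\calN(0,\eps^2I)$ and the released biases are $w=w^*+\Delta$, as in \cite{cgmr}. Algorithm~\ref{alg:detect} is the detector. It makes one forward pass through the released model, and it does not depend on $\calC$, $\gamma$, or $\mu$.

\begin{algorithm}[ht]
\caption{Watermark detector $\Detect_\Delta$}\label{alg:detect}
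\KwIn{Text $x\in[n]^T$, the released model, and the key $\Delta$}
$Z\gets\ip\Delta{g(x)}+\eps^2H(x)$\;
$V\gets\eps^2\norm{g(x)}^2+\eps^4\norm{m(x)}^2$\;
Accept if $Z\ge\kappa\sqrt V$, and reject otherwise\;
\end{algorithm}

\subsection{From a text generator to a denoiser}

Algorithm~\ref{alg:denoise} is the reduction. It uses the adversary and its generator as black boxes.

\begin{algorithm}[ht]
\caption{Denoiser built from an adversary $\calA$, using $M$ samples}\label{alg:denoise}
\KwIn{Noisy biases $y=w^*+\xi$ and side information $\aux$}
Draw a decoy key $\xi'\gets\calN(0,\rho\eps_0^2I)$ and set $w\gets y+\xi'$\;
Run $R\gets\calA(w,\aux)$ and draw $x^{(1)},\dots,x^{(M)}\gets R$ independently\;
$C_0\gets\{u:\norm u_\infty\le\eps_0\kappa\}$\;
$C_j\gets\{u:|\ip{u-\xi'/\rho}{g(x^{(j)})}|\le\eps\kappa^2\norm{g(x^{(j)})}\}$ for $j\in[M]$\;
Let $u$ minimize $\norm u_\mu$ over $C_0\cap\dots\cap C_M$, with $u=0$ if this set is empty\;
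\Return $y-u$\;
\end{algorithm}

If this denoiser fails, the key can be replaced by a short vector on almost all outputs of the generator. This step puts no condition on the text.

\begin{lemma}[Key compression]\label{lem:compress}
Let $\calC$ be $(\eps_0,\gamma)$-hard to denoise, let $\calA$ be p.p.t., and let $M$ be a polynomial in $\lambda$. The removal experiment can be extended with a random vector $v$ such that:
\begin{enumerate}
\item given $(w^*,\aux,\Delta,R,v)$, the response $x$ has distribution $R$;
\item $\norm v_\mu^2\le(1+\rho)\gamma\eps^2$ and $\norm v_\infty\le2\eps\kappa$ always;
\item except with probability $n/(M+1)+\negl$,
\begin{equation}\label{eq:compress}
|\ip{\Delta-v}{g(x)}|\le3\eps\kappa^2\norm{g(x)}.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:compress}.

\subsection{Detecting the watermark from text}

We use three properties of a response. Each depends only on the text and the released model, and not on how the text was generated.

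\begin{definition}[Entropy and diversity]
A text \emph{has entropy $h$} if $H\ge hT$. It is \emph{diverse} if $\norm N^2\le T^2/\lambda$ and $\norm m^2\le T^2/\lambda$.
\end{definition}

A constant $h$ only requires that a constant fraction of the steps offer two plausible tokens. Diversity says that the observed and predicted token frequencies have collision probability at most $1/\lambda$. It plays the role of the $\lambda$ distinct tokens in \cite{cgmr}.

\begin{definition}[Spread]
For $1\le b\le i\le T$, let $\bar p_i$ be the distribution of the $i$-th token when $P$ continues the prefix $x_1,\dots,x_{i-b}$. A text is \emph{$(K,b)$-spread} if $\sum_{i=b}^T\bar p_i\le KT\mu$.
\end{definition}

Spread excludes responses that stay inside a small part of the vocabulary, whose biases the attacker might know exactly. If the model's forecast $b$ tokens ahead is always at most $K\mu$, then \emph{every} text is $(K,b)$-spread. For $b>1$, this can happen even when each single step has few plausible tokens. On spread texts, a short vector is unlikely to correlate with $g$.

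\begin{lemma}\label{lem:mgf}
Fix the released model $P$, and let $S$ be the set of $(K,b)$-spread texts. If $0<\delta\le1/4$ and $z\in\R^n$ satisfies $\sqrt b\,\norm z_\infty\le\delta$, then
\[
\E_{x\sim P}\bigl[e^{\ip z{g(x)}}\mathbf 1_S(x)\bigr]\le\exp\Bigl(1+\tfrac12e^{6\delta}KT\norm z_\mu^2\Bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:mgf}. Combining the two lemmas gives our main theorem.

\begin{theorem}\label{thm:main}
If the model is hard to denoise, then an efficient attacker must give up quality to evade $\Detect$.

More precisely, let $\calC$ be $(\eps_0,\gamma)$-hard to denoise, let $h\in(0,1]$ satisfy $\eps h\ge2\kappa^3/\sqrt\lambda$, and let $\calA$ be any p.p.t.\ adversary in the removal experiment.
\begin{enumerate}
\item[(a)] Let $K\ge1$ and $b\in[T]$, and suppose that
\[
\Gamma:=\min\Bigl\{\frac h{K\gamma},\ \frac1{\eps\kappa^2\sqrt b}\Bigr\}\ge1 .
\]
With overwhelming probability, if $x$ has entropy $h$, is diverse, and is $(K,b)$-spread, then $\Detect$ accepts $x$ or
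\[
L(x)\ge\Bigl(\Bigl(\frac12-\frac C\kappa\Bigr)\Gamma-1\Bigr)h\eps^2,
\]
where $C$ is an absolute constant.
\item[(b)] Suppose that $\mu$ is uniform and $\gamma n\le\eps^2h^2\lambda/3$. With overwhelming probability, if $x$ has entropy $h$ and is diverse, then $\Detect$ accepts $x$, whatever its loss.
\end{enumerate}
\end{theorem}

The false positive rate, and detection in the absence of an attack, need no hardness assumption.

\begin{theorem}\label{thm:sound}
$\Detect$ is sound: it accepts any fixed text with probability at most
\[
\bigl(1+\log_2(\sqrt{3n}/\eps)\bigr)e^{-4\kappa^2/9}.
\]
Moreover, let $\eps h\ge2\kappa^3/\sqrt\lambda$ and $x\gets P$. With overwhelming probability, if $x$ has entropy $h$ and is diverse, then $\Detect$ accepts it.
\end{theorem}

Appendices~\ref{app:main} and~\ref{app:sound} contain the proofs.

\section{Evaluating the guarantee}\label{sec:eval}

Throughout this section $\mu$ is uniform.

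\subsection{When is denoising hard?}\label{sec:instances}

\begin{lemma}\label{lem:leak}
Fix the rest of the network, and let $w^*\sim\calN(c,\sigma^2I)$. Let $\aux$ also contain $k$ bits that depend arbitrarily on $w^*$. This distribution is $(\eps_0,\gamma)$-hard to denoise whenever
\[
\sqrt\gamma\ge\frac{\eps_0}\sigma+\frac{\sqrt{2k}+2\kappa}{\sqrt n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:leak}. We note three consequences.

\heading{Wide priors}
The posterior assumed in \cite{cgmr} is the limit $\sigma\to\infty$ with $k=0$. Already for $\sigma\ge\eps\sqrt n$ we may take $\gamma n=9\kappa^2$. Since $\eps^2h^2\lambda\ge4\kappa^6$, Theorem~\ref{thm:main}(b) applies.

\heading{Arbitrary leakage}
If $\sigma/\eps\to\infty$, then $\gamma=o(1)$ for any $k=o(n)$ bits of side information, provided $n\ge\lambda$. These bits can make the posterior discontinuous and its coordinates dependent, and there can be far more of them than there are tokens in the response.

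\heading{No statistical uncertainty}
A distinguisher holding $(w^*,\aux)$ can run the experiment of Definition~\ref{def:hard}, so hardness is preserved under computational indistinguishability. For example, take $k=0$ and append to $\aux$ a perfectly binding, computationally hiding commitment to $w^*$, rounded to $\lambda$ bits of precision. The distribution remains hard, and Theorem~\ref{thm:main} applies unchanged. Yet $\aux$ now determines $w^*$ up to rounding, so an unbounded attacker removes every sound watermark at negligible loss. No argument based only on the attacker's posterior can cover this case.

\subsection{Optimality}\label{sec:optimal}

\begin{theorem}\label{thm:optimal}
Let $n,T\ge\lambda\kappa$, let $\eps\ge3\kappa^3/\sqrt\lambda$, and let $\eps^2\kappa^4\le\gamma\le1/\kappa$. In each case below there are an $(\eps_0,\gamma)$-hard content distribution and a p.p.t.\ adversary whose response, with probability $1-o(1)$, has entropy $1-o(1)$, is diverse, is $(1+o(1),1)$-spread, and has the stated properties.
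\begin{enumerate}
\item[(a)] Its loss is at most $(1+o(1))\eps^2/2\gamma$, and it is rejected. The loss bound and the rejection hold for every sound watermark, whatever its embedding.
\item[(b)] If $\gamma n\ge T\kappa^5$, its loss is $O(\eps\kappa^2)$, and it is rejected. This holds for the Gaussian embedding and every sound detector whose inputs are the text, the key, and the two models.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:optimal}. For these parameters Theorem~\ref{thm:main} gives a loss of at least
\[
(1-o(1))\min\Bigl\{\frac{\eps^2}{2\gamma},\ \frac{\eps}{2\kappa^2}\Bigr\}.
\]
It is therefore optimal up to a factor $1+o(1)$ when $\gamma\ge\eps\kappa^2$. For smaller $\gamma$ it is optimal up to a factor $O(\kappa^4)$ on the short responses of part (b). We do not determine the best dependence on $h$, $K$, and $b$.

\heading{Additional discussion}
A detector has to consult a model if it is to work under the posterior hypothesis of \cite{cgmr}. Their proofs use that hypothesis in the form that $w^*-w$ has distribution $\calN(0,\eps^2I)$ given the attacker's view. Then $\Delta$ is independent of that view, and hence of any text the attacker writes. A sound detector that reads only the key and the text accepts such a text with negligible probability. Our detector avoids this obstacle by also reading $w$.

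Our results are asymptotic, and we have run no experiments. The detector must evaluate the model on the same prompt that is used to define the loss. Whether a deployed model is hard to denoise is an empirical question. In particular, the assumption fails against an attacker with enough text from the original model to re-estimate its biases.

\appendix
\section{Appendix}

\subsection{Concentration bounds}

Besides the inequalities of Markov, Chebyshev, Chernoff, and Azuma--Hoeffding, we use two facts.

\begin{fact}[Gaussian tails]\label{fact:gauss}
Let $G\sim\calN(0,s^2I)$ in $\R^n$, let $a$ be a unit vector, and let $t\ge0$. Each of the events $\ip Ga\ge st$ and $\norm G\ge s(\sqrt n+t)$ has probability at most $e^{-t^2/2}$.
\end{fact}

\begin{fact}[Sampled convex programs, after \cite{cc}]\label{fact:helly}
Let $C_0\subseteq\R^n$ be a fixed closed convex set, and let $C_1,\dots,C_{M+1}$ be i.i.d.\ random closed convex sets. Consider the event that $C_0\cap\dots\cap C_{M+1}$ is nonempty and the point of least $\mu$-norm in $C_0\cap\dots\cap C_M$ lies outside $C_{M+1}$. This event has probability at most $n/(M+1)$.
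\end{fact}

\begin{proof}
Suppose that the full intersection is nonempty, and let $u$ be its unique point of least norm. Put $B=\{u'\in C_0:\norm{u'}_\mu<\norm u_\mu\}$. The convex sets $B,C_1,\dots,C_{M+1}$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. It includes $B$, since the other sets all contain $u$. If $C_j$ is outside this subfamily, then $u$ remains the point of least norm after $C_j$ is dropped, and $u\in C_j$. So for at most $n$ indices $j\in[M+1]$ does the solution without $C_j$ lie outside $C_j$. The bound follows by symmetry.
\end{proof}

\subsection{Language models}\label{app:lm}

Given the prompt and $x_1,\dots,x_{i-1}$, the network computes in polynomial time a vector $\ell_i\in\R^n$ that does not depend on the output biases. With biases $w$, the next token is $t$ with probability $p_i(t)=e^{\ell_i(t)+w_t}/\sum_re^{\ell_i(r)+w_r}$, and $P_w(x)=\prod_ip_i(x_i)$. Differentiating gives
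\[
\nabla_w\ln P_w(x)=g(x),\qquad -\nabla_w^2\ln P_w(x)=F(x):=\sum_{i=1}^T\bigl(\diag(p_i)-p_ip_i^\top\bigr).
\]
Each summand of $F$ is a covariance matrix, so $0\preceq F\preceq\diag(m)$. Hence
\begin{equation}\label{eq:trace}
\tr F=H,\qquad \tr F^2\le\tr\bigl(F\diag(m)\bigr)\le\norm m^2 .
\end{equation}
Since $\ln P_w(x)$ is concave in $w$ and $w^*=w-\Delta$, we also have
\begin{equation}\label{eq:concave}
Q(x)\le P(x)\,e^{-\ip\Delta{g(x)}}.
\end{equation}
Finally, $N$ and $m$ are nonnegative, so $\norm g^2\le\norm N^2+\norm m^2$.

\subsection{Deferred proofs}

\subsubsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

\begin{proof}
Run Algorithm~\ref{alg:denoise} on $y=w^*+\xi$ with $\xi\sim\calN(0,\eps_0^2I)$, and put $\Delta=\xi+\xi'$. Then $\Delta\sim\calN(0,\eps^2I)$ is independent of $(w^*,\aux)$, and $w=w^*+\Delta$. Draw one more response $x=x^{(M+1)}$ from $R$, and define $C_{M+1}$ from it as in the algorithm. The tuple $(w^*,\aux,\Delta,R,x)$ is distributed as in the removal experiment.

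Set $v=(1+\rho)u$ if $\norm u_\mu^2<\gamma\eps_0^2$, and $v=0$ otherwise. Property 1 holds because $x$ uses fresh coins. Property 2 follows from $u\in C_0$ and $\eps^2=(1+\rho)\eps_0^2$.

For property 3, let $W=\xi-\xi'/\rho$. The vectors $W$ and $\Delta$ are jointly Gaussian, with cross-covariance $(\eps_0^2-\rho\eps_0^2/\rho)I=0$. Each coordinate of $W$ has variance $\eps_0^2(1+1/\rho)=\eps^2\kappa^2$. The vectors $g(x^{(j)})$ are functions of $(w^*,\aux,\Delta)$ and the coins of $\calA$ and $R$, so they are independent of $W$. By Fact~\ref{fact:gauss} and a union bound, with overwhelming probability
\begin{equation}\label{eq:good}
\norm\xi_\infty\le\eps_0\kappa\qquad\text{and}\qquad|\ip W{g(x^{(j)})}|\le\eps\kappa^2\norm{g(x^{(j)})}\quad\text{for all }j\in[M+1].
\end{equation}
This says exactly that $\xi\in C_0\cap\dots\cap C_{M+1}$.

When \eqref{eq:good} holds, $u$ is the projection of $0$, in the $\mu$-norm, onto a closed convex set containing $\xi$. Thus $\sum_t\mu_t(\xi_t-u_t)u_t\ge0$, and
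\[
\norm{(y-u)-w^*}_\mu^2=\norm{\xi-u}_\mu^2\le\norm\xi_\mu^2-\norm u_\mu^2 .
\]
Algorithm~\ref{alg:denoise} runs in polynomial time. Hardness of denoising therefore implies that, with overwhelming probability, $\norm u_\mu^2<\gamma\eps_0^2$ and so $v=(1+\rho)u$.

Given $(w^*,\aux,\xi,\xi',R)$, the sets $C_1,\dots,C_{M+1}$ are i.i.d. By Fact~\ref{fact:helly}, the probability that \eqref{eq:good} holds and $u\notin C_{M+1}$ is at most $n/(M+1)$.

Suppose now that \eqref{eq:good} holds, $v=(1+\rho)u$, and $u\in C_{M+1}$. Since $\Delta=W+(1+\rho)\xi'/\rho$,
\[
|\ip{\Delta-v}{g(x)}|\le|\ip W{g(x)}|+(1+\rho)|\ip{\xi'/\rho-u}{g(x)}|\le(2+\rho)\eps\kappa^2\norm{g(x)},
\]
which gives \eqref{eq:compress}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

\begin{proof}
All expectations are over $x\sim P$. Put $z'=z/(1-\delta)$ and $f_t=e^{z'_t}-1-z'_t\ge0$. We have $(1-\delta)^{-1}\le e^{4\delta/3}$ and $|z'_t|\le4\delta/3$. The inequality $e^s-1-s\le\frac12s^2e^{|s|}$ then gives
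\begin{equation}\label{eq:f}
f_t\le\tfrac12e^{4\delta}z_t^2,\qquad\text{and hence}\qquad b\norm f_\infty\le2\delta^2 .
\end{equation}
Let $Y_i=\ip{p_i}f$ and $Y=\sum_{i=1}^TY_i$. Given $x_1,\dots,x_{i-1}$, the expectation of $\exp(z'_{x_i}-\ip{p_i}{z'})$ is
\[
e^{-\ip{p_i}{z'}}\bigl(1+\ip{p_i}{z'}+Y_i\bigr)\le e^{Y_i}.
\]
Iterating over $i$ gives $\E e^{\ip{z'}g-Y}\le1$. Since $Y\ge0$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\E\bigl[e^{\ip zg}\mathbf 1_S\bigr]\le\E\Bigl[\bigl(e^{\ip{z'}g-Y}\bigr)^{1-\delta}\bigl(e^{Y/\delta}\mathbf 1_S\bigr)^\delta\Bigr]\le\Bigl(\E\bigl[e^{Y/\delta}\mathbf 1_S\bigr]\Bigr)^\delta .
\end{equation}

We next replace each $Y_i$ by its forecast from $b$ steps earlier. For $i\ge b$, let
\[
\bar Y_i=\E[Y_i\mid x_1,\dots,x_{i-b}]=\ip{\bar p_i}f,\qquad U_i=Y_i-e^{2\delta}\bar Y_i .
\]
By \eqref{eq:f}, $bY_i/\delta\in[0,2\delta]$. On this interval $e^s\le1+e^{2\delta}s$, so
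\[
\E\bigl[e^{bU_i/\delta}\mid x_1,\dots,x_{i-b}\bigr]\le1 .
\]
Split $\{b,\dots,T\}$ into its residue classes $I_1,\dots,I_b$ modulo $b$. If $i'<i$ lie in the same class, then $U_{i'}$ is determined by $x_1,\dots,x_{i-b}$. Iterating within a class therefore gives $\E\exp(\frac b\delta\sum_{i\in I_j}U_i)\le1$. By convexity of the exponential,
\[
\E\exp\Bigl(\frac1\delta\sum_{i=b}^TU_i\Bigr)\le\frac1b\sum_{j=1}^b\E\exp\Bigl(\frac b\delta\sum_{i\in I_j}U_i\Bigr)\le1 .
\]
The terms $Y_i$ with $i<b$ sum to at most $2\delta^2\le1$. On $S$ we have $\sum_{i\ge b}\bar Y_i\le KT\ip\mu f$. Thus, on $S$,
\[
Y\le1+e^{2\delta}KT\ip\mu f+\sum_{i=b}^TU_i .
\]
The right side of \eqref{eq:holder} is therefore at most $\exp(1+e^{2\delta}KT\ip\mu f)$, and \eqref{eq:f} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $D=\eps^2hT$. Every text has $\norm N^2\ge T$, so we may assume $T\ge\lambda$; otherwise no text is diverse. Then $D\ge4\kappa^6$. For a diverse text,
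\begin{equation}\label{eq:V}
\norm g^2\le\frac{2T^2}\lambda,\qquad \eps\norm g\le\sqrt V\le\frac{\sqrt3\,\eps T}{\sqrt\lambda}\le\frac D{\kappa^3}.
\end{equation}

Fix a polynomial $M$, take $v$ from Lemma~\ref{lem:compress}, and condition on $(w^*,\aux,\Delta,R,v)$. Let $E$ be the set of texts that have entropy $h$, are diverse, are rejected, and satisfy \eqref{eq:compress}. Write $A(x)=-\ip v{g(x)}$. For $x\in E$, rejection gives
\[
-\ip\Delta g>\eps^2H-\kappa\sqrt V\ge(1-\kappa^{-2})D .
\]
By \eqref{eq:compress} and \eqref{eq:V}, $|\ip{\Delta-v}g|\le3D/\kappa$. Hence every $x\in E$ satisfies
\begin{equation}\label{eq:A}
A(x)\ge(1-4/\kappa)D\qquad\text{and}\qquad-\ip\Delta{g(x)}\le A(x)+3D/\kappa .
\end{equation}

\emph{Part (a).} Let $S$ be the set of $(K,b)$-spread texts. Since $\Gamma\ge1$, the first inequality in \eqref{eq:A} gives $A\le\Gamma A-(\Gamma-1)(1-4/\kappa)D$ on $E$. Together with \eqref{eq:concave} and the second inequality, this gives
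\[
Q(E\cap S)\le\exp\Bigl(\frac{3D}\kappa-(\Gamma-1)\Bigl(1-\frac4\kappa\Bigr)D\Bigr)\E_{x\sim P}\bigl[e^{\Gamma A(x)}\mathbf 1_S(x)\bigr].
\]
Apply Lemma~\ref{lem:mgf} with $z=-\Gamma v$ and $\delta=2/\kappa$. The two terms in the definition of $\Gamma$ give
\[
\sqrt b\,\norm z_\infty\le2\eps\kappa\sqrt b\,\Gamma\le\delta,\qquad KT\norm z_\mu^2\le(1+\rho)KT\Gamma^2\gamma\eps^2\le(1+\rho)\Gamma D .
\]
It follows that, for an absolute constant $C'$,
\begin{align*}
\ln Q(E\cap S)&\le\frac{3D}\kappa-(\Gamma-1)\Bigl(1-\frac4\kappa\Bigr)D+1+\frac12e^{12/\kappa}(1+\rho)\Gamma D\\
&\le-\Bigl(\frac\Gamma2-1\Bigr)D+\frac{C'\Gamma D}\kappa .
\end{align*}
Take $C=C'+1$, and let $L_0$ be the loss bound in the theorem, so that $TL_0=(\Gamma/2-1)D-C\Gamma D/\kappa$. A text with $L(x)<L_0$ has $R(x)<e^{TL_0}Q(x)$. Therefore
\[
\Pr_{x\sim R}\bigl[x\in E\cap S\text{ and }L(x)<L_0\bigr]\le e^{TL_0}Q(E\cap S)\le e^{-\Gamma D/\kappa}\le e^{-4\kappa^5}.
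\]

\emph{Part (b).} Since $\mu$ is uniform, $\norm v^2\le(1+\rho)\gamma n\eps^2$. By Cauchy--Schwarz and \eqref{eq:V}, a diverse text has
\[
A(x)\le\eps T\sqrt{2(1+\rho)\gamma n/\lambda}\le\sqrt{2(1+\rho)/3}\;D<(1-4/\kappa)D .
\]
Comparing with \eqref{eq:A} shows that $E$ is empty.

\emph{Conclusion.} Remove the conditioning and add the probability that \eqref{eq:compress} fails. In either part, the claim of the theorem fails with probability at most $n/(M+1)+\negl$. This failure event belongs to the removal experiment and does not depend on $M$. Since $M$ was an arbitrary polynomial, its probability is negligible.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sound}}\label{app:sound}

\begin{proof}
Fix the original model and the text, and regard $g,m,F,Z,V$ as functions of $\Delta$. For $\theta>0$ let $\Phi(\Delta)=\Delta-\theta\eps^2g$. This map is the gradient of the strongly convex function $\frac12\norm\Delta^2-\theta\eps^2\ln P_{w^*+\Delta}(x)$. It is therefore injective, and its Jacobian is $I+\theta\eps^2F$. If $\varphi$ is the density of $\calN(0,\eps^2I)$, a change of variables gives
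\[
1\ge\int\varphi(\Phi(\Delta))\det(I+\theta\eps^2F)\,d\Delta
=\E_\Delta\Bigl[\det(I+\theta\eps^2F)\exp\Bigl(\theta\ip\Delta g-\tfrac12\theta^2\eps^2\norm g^2\Bigr)\Bigr].
\]
Apply $\ln(1+s)\ge s-s^2/2$, valid for $s\ge0$, to the eigenvalues of $\theta\eps^2F$. By \eqref{eq:trace}, the logarithm of the determinant is at least $\theta\eps^2H-\frac12\theta^2\eps^4\norm m^2$. Hence
\begin{equation}\label{eq:evalue}
\E_\Delta\exp\bigl(\theta Z-\tfrac12\theta^2V\bigr)\le1\qquad\text{for every }\theta>0 .
\end{equation}

The entries of $N$ and of $m$ each sum to $T$, so $\eps^2T/\sqrt n\le\sqrt V\le\sqrt3\,\eps T$. Cover this range by at most $1+\log_2(\sqrt{3n}/\eps)$ intervals $[a,2a]$. For one such interval take $\theta=2\kappa/(3a)$. If $\sqrt V\in[a,2a]$ and $Z\ge\kappa\sqrt V$, then $s=\theta\sqrt V/\kappa$ lies in $[2/3,4/3]$, and
\[
\theta Z-\tfrac12\theta^2V\ge\kappa^2(s-s^2/2)\ge4\kappa^2/9 .
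\]
By \eqref{eq:evalue} and Markov's inequality, this has probability at most $e^{-4\kappa^2/9}$. Summing over the intervals proves soundness.

For the second claim we may again assume $T\ge\lambda$, and we put $D=\eps^2hT$. With overwhelming probability $\norm\Delta_\infty\le\eps\kappa$. Given such a key and $x\sim P$, the quantity $\ip\Delta g$ is a sum of $T$ martingale differences, each confined to an interval of length $2\eps\kappa$. By Azuma--Hoeffding, it is below $-D/2$ with probability at most $\exp(-D^2/(8\eps^2\kappa^2T))\le e^{-\kappa^4/2}$. Otherwise, a diverse text of entropy $h$ has $Z\ge D/2\ge\kappa\sqrt V$ by \eqref{eq:V}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:leak}}\label{app:leak}

\begin{proof}
Let $y=w^*+\xi$, and write the output of the denoiser as $y-u$. Success means $\norm{\xi-u}^2\le\norm\xi^2-\gamma\eps_0^2n$. This implies $u\ne0$ and
\[
2\ip\xi u\ge\norm u^2+\gamma\eps_0^2n\ge2\norm u\,\eps_0\sqrt{\gamma n}.
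\]
So the unit vector $a=u/\norm u$ satisfies $\ip\xi a\ge\eps_0\sqrt{\gamma n}$.

Write $\xi=\xi_1+\xi_2$ with $\xi_1=\frac{\eps_0^2}{\sigma^2+\eps_0^2}(y-c)$. Both parts are centered isotropic Gaussians, and $\xi_2$ is independent of $y$. The coordinates of $\xi_1$ have standard deviation at most $\min\{\eps_0^2/\sigma,\eps_0\}$, and those of $\xi_2$ have standard deviation at most $\eps_0$. By Fact~\ref{fact:gauss}, with overwhelming probability $\norm{\xi_1}\le\eps_0^2\sqrt n/\sigma+\eps_0\kappa$.

Given $y$ and the coins of the denoiser, there are at most $2^k$ candidates for $a$, one for each value of the leaked bits. By a union bound, all of them satisfy $\ip{\xi_2}a<\eps_0\sqrt{2k+\kappa^2}$, except with probability $2^ke^{-k-\kappa^2/2}\le e^{-\kappa^2/2}$. Thus, with overwhelming probability,
\[
\ip\xi a<\eps_0\bigl(\eps_0\sqrt n/\sigma+\sqrt{2k}+2\kappa\bigr)\le\eps_0\sqrt{\gamma n},
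\]
and the denoiser fails.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\begin{proof}
Let all the vectors $\ell_i$ be zero, so that $Q$ and $P$ draw i.i.d.\ tokens from distributions $q$ and $p$. Let $w^*\sim\calN(0,\sigma^2I)$, where $\eps/\sigma=(1-1/\kappa)\sqrt\gamma$. Then $\eps\le\sigma\le2/\kappa^2$. By Lemma~\ref{lem:leak}, this distribution is $(\eps_0,\gamma)$-hard with $k$ bits of leakage if
\begin{equation}\label{eq:budget}
\sqrt{2k}+2\kappa\le\sqrt{\gamma n}/\kappa .
\end{equation}
This holds for $k=0$, because $\gamma n\ge\eps^2\kappa^5\lambda\ge\kappa^{11}$.

With overwhelming probability $\norm{w^*}_\infty\le\sigma\kappa$ and $\norm\Delta_\infty\le\eps\kappa$. Then all entries of $p$ and $q$ are $(1\pm O(1/\kappa))/n$. Every text then has entropy $1-o(1)$, is $(1+o(1),1)$-spread, and satisfies $\norm m^2\le T^2/\lambda$. If the tokens of $x$ are i.i.d.\ with probabilities at most $2/n$, then $\E\norm N^2\le T+2T^2/n\le3T^2/(\lambda\kappa)$. Such a text is diverse with probability $1-o(1)$, by Markov's inequality.

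\emph{Part (a).} Take no leakage, and let $R$ be uniform on $[n]^T$. The response is independent of the watermark, so every sound scheme rejects it with overwhelming probability. Its loss is
\[
L(x)=\ln\Bigl(\frac1n\sum_te^{w^*_t}\Bigr)-\frac1T\sum_iw^*_{x_i}.
\]
The first average has mean $e^{\sigma^2/2}$ and variance $O(\sigma^2/n)$. The second has mean zero and variance $\sigma^2\E\norm N^2/T^2\le\sigma^2/\lambda$. Since $\sigma\ge\kappa^3/\sqrt\lambda$, both standard deviations are $o(\sigma^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
L(x)=(1+o(1))\,\sigma^2/2=(1+o(1))\,\eps^2/2\gamma .
\]

\emph{Part (b).} Let the leakage consist of $4T$ independent tokens drawn from $q$, each with its probability under $q$ written to $\lceil\kappa^2\rceil$ binary digits. This takes $k=O(T\kappa^2)$ bits, so \eqref{eq:budget} follows from $\gamma n\ge T\kappa^5$.

Put $B=\eps\kappa$ and $\alpha=1-e^{-2B}\le2B$, and condition on $(w^*,\Delta)$ satisfying the bounds above. Then $e^{-2B}q\le p\le e^{2B}q$. Hence
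\[
\nu=\frac{q-(1-\alpha)p}\alpha
\]
is a probability vector, and $\nu\le(1+e^{-2B})q\le2q$.

The adversary keeps each leaked token $t$ with probability $\nu(t)/(2q(t))$. It can compute this number up to negligible error, since it knows $p$ and since $q(t)$ and $\alpha$ are at least inverse polynomial. Up to that error, each token is kept with probability $1/2$, and the kept tokens are i.i.d.\ with distribution $\nu$. With overwhelming probability at least $T$ tokens are kept; call the first ones $t_1,\dots,t_T$. The adversary outputs the generator $R$ that, independently at each position $i$, prints $t_i$ with probability $\alpha$ and otherwise samples from $p$.

We have $(1-\alpha)p+\alpha\nu=q$. So, averaged over the leakage and all coins, the response given $(w^*,\Delta)$ is within negligible statistical distance of $Q$. It is therefore diverse with probability $1-o(1)$. A sample from $Q$ is independent of the key given $w^*$, so every sound detector of the stated form rejects the response with overwhelming probability.

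It remains to bound the loss. We have
\[
\frac{R(x)}{Q(x)}=\prod_{i=1}^T\frac{(1-\alpha)p(x_i)+\alpha\mathbf 1[x_i=t_i]}{q(x_i)} .
\]
A factor is at most $1$ if $x_i\ne t_i$, and at most $2n$ otherwise. Given $R$, the events $x_i=t_i$ are independent, and each has probability at most $\alpha+2/n\le(2+o(1))B$. Since $BT\to\infty$, a Chernoff bound shows that at most $3BT$ of them occur with probability $1-o(1)$. In that case $L(x)\le3B\ln(2n)=O(\eps\kappa^2)$.
\end{proof}

\end{document}
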